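\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\LnALC}{\ensuremath{L^{n}_{\mathcal{ALC}}}}
\newcommand{\NExpTime}{\textsc{NExpTime}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cM}{\mathbf{M}}
\newcommand{\cC}{\mathbf{C}}
\newcommand{\cN}{\mathbf{N}}
\newcommand{\cT}{\mathbf{T}}
\newcommand{\cD}{\mathbf{D}}
\newcommand{\cP}{\mathbf{P}}
\newcommand{\cQ}{\mathbf{Q}}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\ts}[1]{\llbracket #1\rrbracket}
\newcommand{\con}{\mathsf{con}}
\newcommand{\for}{\mathsf{for}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\tp}{\mathsf{tp}}

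\begin{document}

\title{Non-Normal Modal Description Logics on Varying Domains:
A Short Proof of the NExpTime Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Non-Normal Modal Description Logics on Varying Domains}
\institute{}
\maketitle

\begin{abstract}
Non-normal modal description logics add to $\ALC$ modal operators that apply to
concepts and formulas and are interpreted on neighbourhood frames. Dalmonte,
Mazzullo, Ozaki and Troquard used tableaux to give a \NExpTime{} upper bound for
formula satisfiability on varying domain models in 39 such logics. We present a
short, self-contained proof of this bound for every combination of the frame
conditions $\cM$, $\cC$, $\cN$, $\cT$, $\cD$, $\cP$ and $\cQ$. A lemma on families
of sets replaces the neighbourhood of a world by a short list of generators over
few worlds. Iterating it turns any model of a formula into one with a description
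of exponential size, which can be guessed and checked.
\end{abstract}

\section{Introduction}

\emph{Modal description logics} express what agents know, do, or ought to do with
the objects described by an ontology~\cite{GabEtAl03}. Under \emph{relational
semantics}, their operators obey laws that some of these readings do not support.
For instance, an agent who brings something about need not also bring about all of
its consequences~\cite{Elg}.

The \emph{neighbourhood semantics} of Scott~\cite{Sco} and Montague~\cite{Mon} makes
such laws optional. Each world carries a family of sets of worlds, and a boxed
statement holds if the truth set of the statement is in that family. Conditions on
the families then determine a range of \emph{non-normal} modal logics~\cite{Che}.
As an example, read $\Box$ as `the librarian sees to it that'. The inclusion
$\mathsf{Loan}\sqsubseteq\Box\mathsf{Recorded}$ makes the librarian responsible for
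the recording of each loan. If the families are closed under supersets, it entails
$\mathsf{Loan}\sqsubseteq\Box(\mathsf{Recorded}\sqcup\mathsf{Overdue})$. Without
this condition it does not.

Non-normal extensions of $\ALC$ were studied by Dalmonte, Mazzullo and
Ozaki~\cite{DalEtAl19,DalEtAl22}. Together with Troquard, they stated the following
general result~\cite[Theorem~2]{DalEtAl23}: for each of 39 combinations of frame
conditions, formula satisfiability on \emph{varying domain} neighbourhood models is
in \NExpTime. Their argument sets up a labelled tableau calculus with blocking and
addresses its termination, soundness and completeness. To our knowledge, it is the
only earlier argument for the whole family.

In this paper we prove the same theorem by cutting down a given model. At a world,
it is enough to keep one object of each type, together with the objects inherited
from earlier steps. These objects give rise to exponentially many truth sets. To
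preserve which of these sets are in the neighbourhood, it is enough to keep one
world for each failed inclusion in a slightly longer list of sets. Repeating the
step up to the modal depth gives a small model. The frame conditions are dealt with
in two lemmas on families of sets, and the model is verified by a single induction.
No calculus, normal form, blocking, or earlier complexity result is needed.

The method has well-known sources. Keeping one object per type is
standard~\cite{GabEtAl03}. Witnesses for failed inclusions underlie Vardi's bounds
for propositional non-normal logics~\cite{Var}. The closest technique is that of
Schr\"oder and Pattinson~\cite{SchPat}, who assemble shallow propositional models
from small \emph{one-step} models, also for Elgesem's logic of agency.
Lemma~\ref{lem:shrink} is a one-step property of this kind, and its choice of
witnesses follows these propositional arguments. What we add is the treatment of
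objects and one list of tests for all the frame conditions. This includes the
delicate combination of $\cC$ and $\cD$ without $\cM$, which we handle using a world
where none of the current objects exists.

Section~\ref{sec:prelim} recalls the logics. Section~\ref{sec:bases} shows how to
describe and shrink a single neighbourhood. Section~\ref{sec:small} constructs the
small model and derives the theorem, and Section~\ref{sec:discuss} discusses the
scope of the argument. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

The language, the models and the frame conditions are those of~\cite{DalEtAl23}.

\subsection{Syntax}

Fix $n\geq1$ and $J=\{1,\dots,n\}$. \emph{Concepts} and \emph{formulas} are given by
\begin{align*}
C&::=A\mid\neg C\mid C\sqcap C\mid\exists r.C\mid\Box_iC,\\
\varphi&::=C\sqsubseteq C\mid C(a)\mid r(a,b)\mid\neg\varphi\mid
\varphi\land\varphi\mid\Box_i\varphi,
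\end{align*}
where $A$ is a concept name, $r$ a role name, $a,b$ are individual names, and
$i\in J$. The other connectives are the usual abbreviations. We write
$\con(\varphi)$, $\for(\varphi)$ and $\ind(\varphi)$ for the sets of subconcepts,
subformulas and individual names of $\varphi$. The \emph{modal depth} of an
expression is the maximal nesting of boxes in it, counting both those on concepts
and those on formulas.

\subsection{Semantics}

A \emph{varying domain neighbourhood model}, or \emph{model}, $\M$ has a non-empty
set $\W$ of worlds. For each $w\in\W$ it specifies a \emph{neighbourhood}
$\N_i(w)\subseteq2^{\W}$ for every $i\in J$, and an $\ALC$ interpretation $\I_w$.
The latter has a non-empty domain $\Delta_w$ and assigns values
$A^{\I_w}\subseteq\Delta_w$, $r^{\I_w}\subseteq\Delta_w\times\Delta_w$ and
$a^{\I_w}\in\Delta_w$ to the names. The domains of different worlds may overlap in
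any way, and $a^{\I_w}$ may depend on $w$. Concepts are interpreted by
\begin{align*}
(\neg C)^{\I_w}&=\Delta_w\setminus C^{\I_w},\qquad
(C\sqcap D)^{\I_w}=C^{\I_w}\cap D^{\I_w},\\
(\exists r.C)^{\I_w}&=\{d\in\Delta_w\mid(d,e)\in r^{\I_w}
\text{ for some }e\in C^{\I_w}\},\\
(\Box_iC)^{\I_w}&=\{d\in\Delta_w\mid\ts{C}^{\M}_d\in\N_i(w)\},
\end{align*}
where $\ts{C}^{\M}_d=\{v\in\W\mid d\in C^{\I_v}\}$. Note that this \emph{truth set}
contains only worlds $v$ with $d\in\Delta_v$. The formulas $C\sqsubseteq D$, $C(a)$
and $r(a,b)$ hold at $w$ if, respectively, $C^{\I_w}\subseteq D^{\I_w}$,
$a^{\I_w}\in C^{\I_w}$ and $(a^{\I_w},b^{\I_w})\in r^{\I_w}$. The Boolean connectives
are classical, and
\[
\M,w\models\Box_i\psi\quad\text{iff}\quad\ts{\psi}^{\M}\in\N_i(w),
\qquad\text{where }\ts{\psi}^{\M}=\{v\in\W\mid\M,v\models\psi\}.
\]

\subsection{Frame Conditions and Formula Satisfiability}

For a set $V$, a point $w\in V$ and a family $\N\subseteq2^V$, the seven conditions
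are:
\begin{center}
\begin{tabular}{l@{\ \ }l@{\qquad}l@{\ \ }l}
$\cM$:& $\alpha\in\N$ and $\alpha\subseteq\beta\subseteq V$ imply $\beta\in\N$;
& $\cN$:& $V\in\N$;\\
$\cC$:& $\alpha,\beta\in\N$ implies $\alpha\cap\beta\in\N$;
& $\cQ$:& $V\notin\N$;\\
$\cD$:& $\alpha\in\N$ implies $V\setminus\alpha\notin\N$;
& $\cP$:& $\emptyset\notin\N$;\\
$\cT$:& $\alpha\in\N$ implies $w\in\alpha$.&&
\end{tabular}
\end{center}
Fix a set $L$ of these conditions. If $\N$ satisfies all of them, it is an
\emph{$L$-family on $V$ at $w$}. An \emph{$L^n$ model} is a model in which each
$\N_i(w)$ is an $L$-family on $\W$ at $w$. \emph{Satisfiability in $\LnALC$} asks
whether a given formula holds at some world of some $L^n$ model. Each of the 39
logics of~\cite{DalEtAl23} is obtained from some $L$. If $L$ contains both $\cN$ and
$\cQ$, there are no $L^n$ models and the problem is trivial, so we assume from now
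on that it does not.

For $V\subseteq\W$, the \emph{lifting} of $\N\subseteq2^V$ to $\W$ is
$\{\alpha\subseteq\W\mid\alpha\cap V\in\N\}$. The map $\alpha\mapsto\alpha\cap V$ is
a homomorphism of Boolean algebras and preserves membership and non-membership of
each $w\in V$. Hence \emph{the lifting of an $L$-family at $w$ is an $L$-family
at~$w$}.

\section{Bases for Neighbourhoods}\label{sec:bases}

A neighbourhood can be exponentially larger than the set of worlds, so we describe
it by generators. For a finite family $\G\subseteq2^V$, let $\cl{\G}$ be the least
family that contains $\G$, is closed under supersets in $V$ if $\cM\in L$, and is
closed under binary intersections if $\cC\in L$. For $\beta\subseteq V$, put
\[
\G_\beta=\begin{cases}
\G,&\text{if }\cM\in L,\\
\{\alpha\in\G\mid\beta\subseteq\alpha\},&\text{if }\cM\notin L.
\end{cases}
\]
We call $(V,\G)$ an \emph{$L$-base at $w\in V$} if it passes each of the following
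tests whose letter is in $L$:
\begin{center}
\begin{tabular}{l@{\ \ }l}
$(\cN)$& $V\in\cl{\G}$;\qquad $(\cQ)$\ \ $V\notin\cl{\G}$;\qquad
$(\cP)$\ \ $\emptyset\notin\cl{\G}$;\\
$(\cT)$& $w\in\alpha$ for every $\alpha\in\G$;\\
$(\cD)$& $V\setminus\alpha\notin\cl{\G}$ for every $\alpha\in\G$;\\
$(\cC)$& for some $z\in V$, the family $\{\alpha\in\G\mid z\in\alpha\}$ is closed
under\\& binary intersections.
\end{tabular}
\end{center}
Test $(\cD)$ looks only at complements of generators, although $\cl{\G}$ may contain
exponentially many intersections. The purpose of test $(\cC)$ is to make this
sufficient.

\begin{lemma}\label{lem:base}
Let $\G\subseteq2^V$ be finite.
\begin{enumerate}
\item For every $\beta\subseteq V$,
\[
\beta\in\cl{\G}\quad\text{iff}\quad
\begin{cases}
\alpha\subseteq\beta\text{ for some }\alpha\in\G_\beta,&\text{if }\cC\notin L,\\
\G_\beta\neq\emptyset\text{ and }\bigcap\G_\beta\subseteq\beta,&\text{if }\cC\in L.
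\end{cases}
\]
\item If $(V,\G)$ is an $L$-base at $w$, then $\cl{\G}$ is an $L$-family on $V$ at $w$.
\end{enumerate}
\end{lemma}

By Point~1, membership in $\cl{\G}$ depends on a few inclusions only. Keeping a
witness for each one that fails gives the main step of the proof.

\begin{lemma}\label{lem:shrink}
Let $\N$ be an $L$-family on $\W$ at $w$, and let $\X\subseteq2^{\W}$ be finite.
Suppose that some $z\in\W$ lies in at most $t$ members of $\X$, and put
$m=|\X|+2^t$. Then there is an $L$-base $(V,\G)$ at $w$, with $V\subseteq\W$,
$|V|\leq16m^2+2$ and $|\G|\leq m$, such that
\[
\beta\in\N\quad\text{iff}\quad\beta\cap V\in\cl{\G},
\qquad\text{for every }\beta\in\X.
\]
\end{lemma}

\section{Small Models for Formula Satisfiability}\label{sec:small}

Fix a formula $\varphi$ and let $s=|\con(\varphi)|+|\for(\varphi)|+|\ind(\varphi)|$.
This number is at most linear in the length of $\varphi$, and it bounds the modal
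depth of $\varphi$.

A \emph{certificate} consists of a finite non-empty set $U$ of worlds and, for each
$u\in U$, a finite $\ALC$ interpretation of the names in $\varphi$ and, for each
$i\in J$, an $L$-base $(V,\G)$ at $u$ with $V\subseteq U$. It \emph{describes} the
model in which $\N_i(u)$ is the lifting of $\cl{\G}$ to $U$, and names outside
$\varphi$ are interpreted arbitrarily. By Lemma~\ref{lem:base}, this is an $L^n$
model.

\begin{lemma}\label{lem:check}
One can decide in polynomial time, given $\varphi$ and a string, whether the string
is a certificate whose model satisfies $\varphi$ at some world.
\end{lemma}

Now let $\M$ be an $L^n$ model with $\M,w_0\models\varphi$. We extract a small
certificate from it in four steps.

\subsubsection{Disjoint Domains}
We may assume that
\begin{equation}\label{eq:far}
\text{for every $w\in\W$ there is $z\in\W$ with }\Delta_z\cap\Delta_w=\emptyset.
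\end{equation}
Indeed, add to $\M$ an isomorphic copy that shares no worlds and no objects with it,
and lift all neighbourhoods to the union of the two sets of worlds. The result is an
$L^n$ model satisfying~\eqref{eq:far}. Each world consults only the part of a truth
set that lies in its own half. So, by induction, it keeps its concept extensions and
satisfies the same formulas as before.

\subsubsection{States}
The \emph{type} of $d\in\Delta_w$ at $w$ is
\[
\tp_w(d)=\{C\in\con(\varphi)\mid d\in C^{\I_w}\}\cup
\{a\in\ind(\varphi)\mid a^{\I_w}=d\}.
\]
Choose $R_w\subseteq\Delta_w$ containing exactly one object of each type that occurs
at $w$. Then $1\leq|R_w|\leq2^s$. For $a\in\ind(\varphi)$, the object $a^{\I_w}$ is
the only one of its type, and so belongs to $R_w$.

A \emph{state} is a pair $u=(w,S)$ with $S$ finite and
$R_w\subseteq S\subseteq\Delta_w$. We equip it with the interpretation $\I'_u$ that
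has domain $S$ and, for the names in $\varphi$,
\begin{gather*}
A^{\I'_u}=A^{\I_w}\cap S,\qquad a^{\I'_u}=a^{\I_w},\\
r^{\I'_u}=\{(d,e)\in S\times S\mid(d,e')\in r^{\I_w}
\text{ for some $e'$ with }\tp_w(e')=\tp_w(e)\}.
\end{gather*}
When we move from $u$ to a world $v$, we take along the objects of $S$ that exist
there. That is, we move to the state
\[
f_u(v)=\bigl(v,\;R_v\cup(S\cap\Delta_v)\bigr).
\]
The map $f_u$ is injective, and $f_u(w)=u$.

\subsubsection{Bases}
The truth sets that matter at $u=(w,S)$ are
\[
\X_u=\{\ts{\psi}^{\M}\mid\psi\in\for(\varphi)\}\cup
\{\ts{C}^{\M}_d\mid C\in\con(\varphi),\ d\in S\}.
\]
There are at most $s|S|$ of them. A world $z$ given for $w$ by~\eqref{eq:far} lies
in none of the sets $\ts{C}^{\M}_d$ with $d\in S$, and hence in at most $s$ members
of $\X_u$. For each $i\in J$, we apply Lemma~\ref{lem:shrink} to $\N_i(w)$ and
$\X_u$ with $t=s$, and obtain an $L$-base $(V_{u,i},\G_{u,i})$ at $w$. Its image
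under $f_u$ is an $L$-base at $u$.

\subsubsection{The Certificate}
Define sets of states by
\[
U_0=\{(w_0,R_{w_0})\},\qquad
U_{j+1}=U_j\cup\bigcup_{u\in U_j,\ i\in J}f_u(V_{u,i}).
\]
The certificate has the set of worlds $U_s$ and the interpretations $\I'_u$. For
$u\in U_{s-1}$, its $i$-th base is the image of $(V_{u,i},\G_{u,i})$ under $f_u$.
For $u\in U_s\setminus U_{s-1}$ any $L$-base will do, and we take
$(\{u\},\{\{u\}\})$ if $\cN\in L$ and $(\{u\},\emptyset)$ otherwise. Let $\M'$ be
the model described.

Each move adds at most $2^s$ objects, so $|S|\leq(s+1)2^s$ for all $(w,S)\in U_s$.
The number $m$ in Lemma~\ref{lem:shrink} is therefore $2^{O(s)}$ for all these
states. Thus every base has size $2^{O(s)}$, and $|U_{j+1}|\leq2^{O(s)}|U_j|$ for
$j<s$. After renaming worlds and objects by numbers, the whole certificate has size
$2^{O(s^2)}$.

\begin{lemma}\label{lem:truth}
Let $0\leq j\leq s$ and $u=(w,S)\in U_j$. For all $C\in\con(\varphi)$ and
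$\psi\in\for(\varphi)$ of modal depth at most $s-j$,
\[
C^{\I'_u}=C^{\I_w}\cap S,\qquad\text{and}\qquad
\M',u\models\psi\ \text{ iff }\ \M,w\models\psi.
\]
\end{lemma}

Taking $j=0$, we see that $\M'$ satisfies $\varphi$. So every satisfiable $\varphi$
has a certificate of size $2^{O(s^2)}$ whose model satisfies it. Conversely, every
certificate describes an $L^n$ model. We can therefore decide satisfiability by
guessing a string of that size and checking it by Lemma~\ref{lem:check}. This proves
the main result.

\begin{theorem}\label{thm:main}
For every $n\geq1$ and every $L\subseteq\{\cM,\cC,\cN,\cT,\cD,\cP,\cQ\}$,
satisfiability in $\LnALC$ on varying domain neighbourhood models is in \NExpTime.
\end{theorem}

\begin{corollary}\label{cor:small}
Every formula satisfiable in $\LnALC$ on varying domains has an $L^n$ model with
$2^{O(s^2)}$ worlds, each with at most $(s+1)2^s$ objects.
\end{corollary}

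\section{Discussion}\label{sec:discuss}

We obtained the upper bound of~\cite{DalEtAl23}, for all the logics considered
there, by selecting from a model and checking the result. We close with three
remarks.

First, the proof uses only the definitions of~\cite{DalEtAl23}, and this matters at
one point. On varying domains, $\ts{C}^{\M}_d$ and $\ts{\neg C}^{\M}_d$ need not be
complementary, whereas the tableau argument treats them as such. For example,
$(\neg\Box_1\top)(a)$ holds in a model with two worlds, disjoint domains, and all
neighbourhoods equal to $\{\W\}$. This model satisfies $\cN$, yet the rule
$\mathsf{R}_{L\cN}$, as printed in~\cite{DalEtAl23}, leads to a clash from the
equivalent formula $(\Diamond_1\bot)(a)$. Our proof does not use this
complementarity, and Theorem~\ref{thm:main} holds for the semantics as defined.

Second, the bound remains true on varying domains if individual names are required
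to be rigid. We may assume that $\varphi$ contains an individual name, and let all
names outside $\varphi$ denote the same object as it. When copying the model, leave
the objects named in $\varphi$ unchanged. A world of the other half then lies in at
most $s^2$ members of $\X_u$, so Lemma~\ref{lem:shrink} applies with $t=s^2$. The
construction preserves rigidity, which is easy to check in a certificate, and the
size bound becomes $2^{O(s^3)}$.

Finally, the argument relies on varying domains, both in~\eqref{eq:far} and in
letting the domains of states differ. It gives no result for constant domains, for
which~\cite{DalEtAl23} treats $L=\emptyset$ and $L=\{\cM\}$ by a reduction to
relational models. Also, Corollary~\ref{cor:small} bounds the number of worlds
exponentially for every $L$. We have not addressed the polynomial bound on this
number stated in~\cite[Corollary~1]{DalEtAl23} for $\cC\notin L$, which
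Theorem~\ref{thm:main} does not need.

\begin{thebibliography}{10}

\bibitem{Che}
Chellas, B.F.: Modal Logic: An Introduction. Cambridge University Press (1980)

\bibitem{DalEtAl19}
Dalmonte, T., Mazzullo, A., Ozaki, A.: On non-normal modal description logics.
In: DL 2019. CEUR Workshop Proceedings, vol.~2373 (2019)

\bibitem{DalEtAl22}
Dalmonte, T., Mazzullo, A., Ozaki, A.: Reasoning in non-normal modal description
logics. In: ARQNL 2022. CEUR Workshop Proceedings, vol.~3326. arXiv:2207.00119 (2022)

\bibitem{DalEtAl23}
Dalmonte, T., Mazzullo, A., Ozaki, A., Troquard, N.: Non-normal modal description
logics (extended version). arXiv:2307.12265 (2023)

\bibitem{Elg}
Elgesem, D.: The modal logic of agency. Nordic Journal of Philosophical Logic
\textbf{2}(2), 1--46 (1997)

\bibitem{GabEtAl03}
Gabbay, D.M., Kurucz, A., Wolter, F., Zakharyaschev, M.: Many-Dimensional Modal
Logics: Theory and Applications. Elsevier (2003)

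\bibitem{Mon}
Montague, R.: Universal grammar. Theoria \textbf{36}(3), 373--398 (1970)

\bibitem{SchPat}
Schr\"oder, L., Pattinson, D.: Shallow models for non-iterative modal logics.
arXiv:0802.0116 (2008)

\bibitem{Sco}
Scott, D.: Advice on modal logic. In: Philosophical Problems in Logic,
pp.~143--173. Reidel (1970)

\bibitem{Var}
Vardi, M.Y.: On the complexity of epistemic reasoning. In: LICS 1989,
pp.~243--252 (1989)

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:bases}}

\begin{proof}[of Lemma~\ref{lem:base}]
\emph{Point 1.} A set $\beta$ is in $\cl{\G}$ iff it equals $\bigcap\Hc$ (or, if
$\cM\in L$, includes $\bigcap\Hc$) for some non-empty $\Hc\subseteq\G$, which must
be a singleton if $\cC\notin L$. Any such $\Hc$ is included in $\G_\beta$, so the
right-hand side holds. Conversely, the set $\alpha$ or $\bigcap\G_\beta$ on the
right-hand side is in $\cl{\G}$ and is included in $\beta$. If $\cM\in L$, this
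suffices. If $\cM\notin L$, that set also includes $\beta$, and so equals $\beta$.

\emph{Point 2.} Conditions $\cM$ and $\cC$ hold by the definition of $\cl{\G}$, and
$\cN$, $\cQ$, $\cP$ are tested directly. Condition $\cT$ passes from the generators
to their intersections and supersets. For $\cD$, suppose that $\beta$ and
$V\setminus\beta$ are both in $\cl{\G}$. We find a generator whose complement is in
$\cl{\G}$, contradicting test~$(\cD)$.
\begin{itemize}
\item If $\cC\notin L$, then $\beta$ includes a generator $\alpha$, and equals it
unless $\cM\in L$. In either case $V\setminus\alpha\in\cl{\G}$.
\item If $\cC,\cM\in L$, then $\emptyset\in\cl{\G}$. So $\G\neq\emptyset$ and
$\cl{\G}=2^V$, and any generator will do.
\item If $\cC\in L$ and $\cM\notin L$, take $z$ from test~$(\cC)$. By symmetry,
assume $z\in\beta$. Then $\beta$ is an intersection of generators that all contain
$z$, so $\beta$ is itself a generator.\qed
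\end{itemize}
\end{proof}

\begin{proof}[of Lemma~\ref{lem:shrink}]
We first find a base on all of $\W$. Obtain $\X'$ from $\X$ by adding the
intersections of all subfamilies of $\{\alpha\in\X\mid z\in\alpha\}$, including $\W$
as the empty intersection. Then $|\X'|\leq m$, and the members of $\X'$ that contain
$z$ are closed under intersection. Put $\Hc=\X'\cap\N$. As $\N$ is an $L$-family, we
have $\Hc\subseteq\cl{\Hc}\subseteq\N$, and so
\begin{equation}\label{eq:gen}
\beta\in\N\quad\text{iff}\quad\beta\in\cl{\Hc},\qquad\text{for every }\beta\in\X'.
\end{equation}
Moreover, $(\W,\Hc)$ is an $L$-base at $w$. Indeed, whenever their letters are in
$L$, tests $(\cQ)$, $(\cP)$, $(\cT)$ and $(\cD)$ follow from $\cl{\Hc}\subseteq\N$,
test $(\cN)$ follows from $\W\in\X'$, and test $(\cC)$ holds with the given $z$.

We now restrict this base. Let $\Y$ consist of the members of $\X'$ and their
complements, and let
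\[
\Z=\Y\cup\bigl\{\textstyle\bigcap\Hc_\beta\mid\beta\in\Y,\
\Hc_\beta\neq\emptyset\bigr\},\qquad\text{so that }|\Z|\leq4m.
\]
Let $V$ consist of $w$, $z$, and one point of $\alpha\setminus\beta$ for each pair
$\alpha,\beta\in\Z$ with $\alpha\not\subseteq\beta$. Put
$\G=\{\alpha\cap V\mid\alpha\in\Hc\}$. The size bounds are clear, and
\begin{equation}\label{eq:incl}
\alpha\subseteq\beta\quad\text{iff}\quad\alpha\cap V\subseteq\beta\cap V,
\qquad\text{for all }\alpha,\beta\in\Z.
\end{equation}
For $\beta\in\Y$, it follows that
$\G_{\beta\cap V}=\{\alpha\cap V\mid\alpha\in\Hc_\beta\}$. If this family is
non-empty, its intersection is $V\cap\bigcap\Hc_\beta$. By~\eqref{eq:incl} again,
the criterion of Lemma~\ref{lem:base}, Point~1, gives the same answer for $\beta$
and $\Hc$ as for $\beta\cap V$ and $\G$. Thus
\begin{equation}\label{eq:trace}
\beta\in\cl{\Hc}\quad\text{iff}\quad\beta\cap V\in\cl{\G},
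\qquad\text{for every }\beta\in\Y.
\end{equation}
Together, \eqref{eq:gen} and~\eqref{eq:trace} give the required equivalence. Since
$\Y$ contains $\W$, $\emptyset$ and the complements of the members of $\Hc$,
\eqref{eq:trace} also transfers tests $(\cN)$, $(\cQ)$, $(\cP)$ and $(\cD)$ from
$(\W,\Hc)$ to $(V,\G)$. Tests $(\cT)$ and $(\cC)$ transfer because $w,z\in V$.\qed
\end{proof}

\section{Proofs for Section~\ref{sec:small}}

\begin{proof}[of Lemma~\ref{lem:check}]
By Lemma~\ref{lem:base}, Point~1, membership in $\cl{\G}$ is decidable in polynomial
time from $V$ and $\G$. Hence so are all the tests for a base, where for $(\cC)$ we
try every $z\in V$ and every pair of generators. We then evaluate the subconcepts
and subformulas of $\varphi$ at all worlds, from the smallest upwards. To evaluate a
box at a given world, and for a given object in the case of a concept, we intersect
the truth set of its argument with $V$ and test membership in $\cl{\G}$. The other
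constructors are evaluated directly from their definitions.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:truth}]
We use structural induction, for all $j$ and $u=(w,S)\in U_j$ at once. Concept names
and the Boolean connectives are immediate.

\emph{Case $\exists r.C$.} Let $d\in S$. Suppose $(d,e')\in r^{\I_w}$ and
$e'\in C^{\I_w}$, and let $e\in R_w$ have the type of $e'$. Then
$(d,e)\in r^{\I'_u}$ and $e\in C^{\I_w}\cap S=C^{\I'_u}$. Conversely, suppose
$(d,e)\in r^{\I'_u}$ and $e\in C^{\I'_u}\subseteq C^{\I_w}$. Then
$(d,e')\in r^{\I_w}$ for some $e'$ with the type of $e$, and so $e'\in C^{\I_w}$.

\emph{Cases $C\sqsubseteq D$, $C(a)$ and $r(a,b)$.} The set
$C^{\I_w}\setminus D^{\I_w}$ is non-empty iff it meets $S$, because $S$ contains an
object of every type occurring at $w$. This settles $C\sqsubseteq D$. For $C(a)$, use
$a^{\I'_u}=a^{\I_w}\in S$. For $r(a,b)$, use in addition that $b^{\I_w}$ is the only
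object of its type.

\emph{Cases $\Box_iC$ and $\Box_i\psi$.} The bound on the modal depth gives $j<s$.
Write $(V,\G)$ for $(V_{u,i},\G_{u,i})$. The $i$-th base at $u$ is the image of
$(V,\G)$ under $f_u$, and $f_u(V)\subseteq U_{j+1}$. Let $d\in S$ and $v\in V$. By
the definition of $f_u$, the object $d$ is in the domain of $f_u(v)$ iff
$d\in\Delta_v$. The induction hypothesis for $C$ at $f_u(v)$ therefore gives
\[
f_u(v)\in\ts{C}^{\M'}_d\quad\text{iff}\quad v\in\ts{C}^{\M}_d.
\]
In other words, $\ts{C}^{\M'}_d\cap f_u(V)$ is the image of $\ts{C}^{\M}_d\cap V$
under $f_u$. Hence
\[
d\in(\Box_iC)^{\I'_u}\quad\text{iff}\quad
\ts{C}^{\M}_d\cap V\in\cl{\G}\quad\text{iff}\quad
\ts{C}^{\M}_d\in\N_i(w)\quad\text{iff}\quad d\in(\Box_iC)^{\I_w},
\]
where the middle equivalence is that of Lemma~\ref{lem:shrink}, since
$\ts{C}^{\M}_d\in\X_u$. The case $\Box_i\psi$ is the same, with $\ts{\psi}$ in place
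of $\ts{C}_d$.\qed
\end{proof}

\end{document}
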